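\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\def\homo{{\sf Hom}}
\def\ker{{\sf Ker}}
\def\tr{{\sf tr}\,}
\def\im{{\sf Im}\,}
\def\re{{\sf Re}\,}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\eop}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title[Restriction of a Distributed System]{The Restriction of a Distributed System to a Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The smooth solutions on $\R^n$ of linear partial differential equations with constant coefficients form a distributed system. Their restrictions to a subspace need not form one. When the equations are linearly independent over the ring of differential operators, we give a necessary and sufficient semialgebraic condition for the restriction to be a system, for subspaces of every dimension. For an arbitrary system, the same condition decides which attributes can be prescribed at will on bounded parts of the subspace; when it fails, generic data are not attained even locally. This leads to a degree of autonomy for nonzero distributed systems, and to a formula for it in terms of the characteristic variety.
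\end{abstract}

\maketitle

\section{introduction}

This paper is about the values that the trajectories of a distributed system take on a linear subspace $V$ of $\R^n$. For difference equations on $\Z^n$ the answer is simple: the restrictions of the trajectories to a sublattice are exactly the solutions of those laws which involve only shifts along it. Pal and Shankar \cite{ps} build on this fact in their study of the coarsest lattice of a system and of its degree of autonomy. They end by asking for analogues for partial differential equations, and they point to an obstacle. The restriction to a subspace may fail to be a system, and so the degree of autonomy has no evident meaning. We determine when this failure occurs for every system defined by independent equations, and we define and calculate a degree of autonomy for every nonzero system.

The wave equation $f_{tt}=f_{xx}+f_{yy}$ shows what is involved. Its solutions satisfy no differential equation along any plane, so the restriction to a plane is a system only if it contains every smooth function. This is so for the plane $t=0$, but not for the plane $y=0$. An oscillation $e^{i\xi x}$ on the first plane continues to the bounded solution $e^{i\xi(x+t)}$. On the second plane its exponential continuations are $e^{i\xi x\pm\xi y}$, which grow on one side at a rate increasing with $\xi$.

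In general, fix some attributes $f_1,\ldots,f_r$ of a system, and consider the exponential trajectories whose rate of growth transverse to $V$ is less than a constant $C$. We say that the attributes satisfy the {\it propagation condition} if, for some $C$, the amplitudes of these trajectories obey no holomorphic linear relation on any ball of frequencies with real centre and radius $C$ (Definition 3.1). The condition has an equivalent semialgebraic form (Definition 3.2). We prove the following.

\begin{enumerate}
\item For every system and every subspace, the attributes can be prescribed at will on bounded subsets of $V$ if and only if they satisfy the propagation condition. Otherwise, generic smooth data are not attained near any point of $V$ (Theorem 5.1).
\item The same criterion holds for data on all of $V$ if the equations are linearly independent over the ring of operators, or if $V$ is a hyperplane, or if $V$ is in general position (Theorem 6.1). Some such hypothesis is needed.
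\item If the equations are linearly independent, then for every $V$ the restriction is a system if and only if the propagation condition holds for a maximal set of attributes that are unrelated by differential equations along $V$ (Theorem 6.2).
\end{enumerate}

For one equation $p(D)f=0$ which involves a derivative transverse to $V$, the result is easy to state. The restriction is a system exactly when, for some $C$, every real frequency on $V$ lies within distance $C$ of the projection of a zero $\zeta$ of $p$ with $|\im\zeta|<C$.

The closest earlier work concerns the Cauchy problem, where all the transverse derivatives are prescribed. For one equation and a hyperplane, there are the theorem of G\aa rding \cite{g} on hyperbolicity, the obstructions of John \cite{j} to compactly supported data, and H\"ormander's characterisation of evolution operators in a half space \cite{h68}, \cite[Section 12.8]{h2}. H\"ormander tests the roots of the equation on balls of a fixed radius, and our condition is modelled on his. For systems, and subspaces of any codimension, Boiti and Nacinovich \cite{bn} show that the Cauchy problem is solvable exactly when a Phragm\'en-Lindel\"of principle holds on the associated varieties, and they compare it with H\"ormander's condition. This principle is a statement about all plurisubharmonic functions of a given growth; Boiti and Meise \cite{bm} make it explicit for curves. The restriction problem prescribes only part of the Cauchy data. Some exponential trajectories may then grow arbitrarily fast, provided that enough of the others do not.

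The paper is organised in the following way. Section 2 reduces the restriction problem to that of prescribing attributes, and Section 3 introduces the condition. Its necessity is proved in Section 4, and its sufficiency on bounded sets in Section 5. The main step there is to show that the slowly growing trajectories, which the condition supplies only at scattered frequencies, occur along totally real graphs of uniform size. Section 6 contains the global results, and Section 7 treats the degree of autonomy. We give examples along the way, including two which show the limits of the global results.

\section{restriction and contraction}

We use linear coordinates $X=(x,t)\in\R^m\times\R^d$ in which $V=\{t=0\}$, and we assume $0<m<n$ until Section 7. The dual variables are $\zeta=(z,w)\in\C^m\times\C^d$. The ring $A=\C[z,w]$ acts on $\F=C^\infty(\R^n)$, with $z$ acting as $D_x=-i\partial_x$ and $w$ as $D_t=-i\partial_t$. The subring $A_V=\C[z]$ acts on $\F_V=C^\infty(V)$. Dot products are bilinear, norms are Euclidean, and $B(\xi,\rho)$ is an open ball in $\C^m$. For a compactly supported distribution $v$ on $V$, we write $\hat v(z)=v(e^{iz\cdot x})$.

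A submodule $P\subset A^k$ of laws defines the system $\B=\ker_\F(P)\simeq\homo_A(M,\F)$, where $M=A^k/P$. The components of a trajectory $f\in\B$ are its attributes. The system can be defined by linearly independent equations exactly when $P$ is a free module. Its {\it characteristic variety} is the support of $M$, and its {\it associated varieties} are the varieties of the associated primes of $M$.

The {\it restriction} of $\B$ is $\B|_V=\{f(\cdot,0)~|~f\in\B\}$. Its {\it contraction} is the system $\B^c=\ker_{\F_V}(P^c)$, where $P^c=P\cap A_V^k$. We regard $M^c=A_V^k/P^c$ as an $A_V$-submodule of $M$. The controllable part $\B^c_0$ of $\B^c$ consists of the homomorphisms $M^c\to\F_V$ which vanish on the torsion submodule.\medskip

\noindent Remark 2.1. We use the Fundamental Principle of Ehrenpreis and Palamodov \cite{e,pa}; see also \cite{ahs,b,o}. The module $\F$ is an injective cogenerator over $A$, and so is $\F_V$ over $A_V$. Further, there are finitely many subvarieties $Z_\alpha$ of the characteristic variety, and polynomial vectors $b_\alpha(\zeta,X)$, with the following properties. For $\zeta\in Z_\alpha$, the function $b_\alpha(\zeta,X)e^{i\zeta\cdot X}$ is a trajectory. Every smooth solution on a ball $|X|<R_0\leqslant\infty$ can be written as
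\[
f(X)=\sum_\alpha\int_{Z_\alpha}b_\alpha(\zeta,X)e^{i\zeta\cdot X}\,d\mu_\alpha(\zeta),
\]
where $\int(1+|\zeta|)^Ne^{R|\im\zeta|}\,d|\mu_\alpha|<\infty$ for all $N$ and all $R<R_0$.\medskip

\noindent Remark 2.2. We also use standard facts about semialgebraic sets \cite{bcr}. They are closed under projection, and they admit semialgebraic choice functions. The connected components of the members of a semialgebraic family again form such a family. A semialgebraic map on a subset of $\R^m$ is continuous off a set of dimension less than $m$, and a semialgebraic function of one variable grows at most polynomially at infinity. A set has {\it complexity} at most $e$ if it is described by at most $e$ polynomials of degree at most $e$. As the above constructions can be made in families, they increase complexity by a bounded amount.

\begin{proposition} The restriction $\B|_V$ is contained in $\B^c$, and it is a system if and only if it equals $\B^c$.
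\end{proposition}
\pf The inclusion is clear. Suppose that $\B|_V=\ker_{\F_V}(Q)$. An element of $Q$ annihilates the restriction of every translate of every trajectory, and hence annihilates $\B$. As $\F$ is a cogenerator, $Q\subset P^c$. Thus $\B^c\subset\B|_V$. \eop

Fix $r\leqslant k$, and write $\tr f=(f_1,\ldots,f_r)|_V$.

\begin{definition} The attributes $f_1,\ldots,f_r$ are free on $V$ if ${\sf tr}:\B\to\F_V^r$ is surjective. They are locally free on $V$ if for every $g\in\F_V^r$ and every bounded $\Omega\subset V$, there is an $f\in\B$ with $\tr f=g$ on $\Omega$.
\end{definition}

Any differential expression in $f$ can be adjoined as a new attribute without changing $M$. The definition therefore covers arbitrary finite sets of Cauchy data.

We say that $f_1,\ldots,f_r$ are {\it inputs} of $\B^c$ if the corresponding generators of $M^c$ form a maximal $A_V$-independent subset of its $k$ standard generators. This can always be arranged by renumbering, with $r$ the rank of $M^c$.

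\begin{lemma} Let $f_1,\ldots,f_r$ be inputs of $\B^c$. They are free on $V$ if and only if $\B^c_0\subset\B|_V$. They are locally free if and only if every element of $\B^c_0$ agrees, on each bounded set, with an element of $\B|_V$.
\end{lemma}
\pf The inputs embed $A_V^r$ in the quotient of $M^c$ by its torsion. As $\F_V$ is injective, the projection $\B^c_0\to\F_V^r$ is surjective. This proves both `if' statements.

For the converses, choose $0\neq a\in A_V$ with $aM^c\subset A_V^r$. Multiplication by $a$ is injective on the above quotient, and so it is surjective on $\B^c_0$. Given $g\in\B^c_0$, write $g=ag'$ with $g'\in\B^c_0$. If the inputs of $f\in\B$ agree with those of $g'$ on an open set $\Omega\subset V$, then $af=ag'=g$ on $\Omega$. \eop

\begin{lemma} If $P$ is free, then every associated variety has codimension at most 1, and $\B^c=\B|_V+\B^c_0$.
\end{lemma}
\pf The projective dimension of $M$ is at most 1, so the first statement follows from the Auslander-Buchsbaum formula.

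Let $M_1\subset M$ be the $A$-submodule of elements annihilated by some nonzero element of $A_V$. Its associated primes have height 1 and meet $A_V$ nontrivially, so they are generated by irreducible polynomials $a\in A_V$. Now $M_1$ embeds in the sum of its localizations at these primes, and each of these is a sum of cyclic modules over a discrete valuation ring. After clearing denominators, $M_1$ embeds in a finite sum of modules $A/(a^e)$. Thus
\[
M_1\subset A\otimes_{A_V}M_2=\bigoplus_\alpha w^\alpha M_2
\]
for an $A_V$-module $M_2$. The torsion submodule $M^c\cap M_1$ of $M^c$ lies in finitely many of the summands.

Let $g\in\B^c$. Extend its restriction to $M^c\cap M_1$ to these summands, obtaining $A_V$-linear maps $g_\alpha:M_2\to\F_V$. The finite sum $\sum_\alpha g_\alpha\,(it)^\alpha/\alpha!$ defines an $A$-linear map $A\otimes_{A_V}M_2\to\F$. Restrict it to $M_1$, and extend the result to $f\in\homo_A(M,\F)$. Then $g-f|_V$ vanishes on $M^c\cap M_1$, and so lies in $\B^c_0$. \eop

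\section{propagating modes}

In Sections 3 to 5, the system and the attributes $f_1,\ldots,f_r$ are arbitrary.

A {\it mode} of frequency $(z,w)$ is a trajectory $b(t)e^{i(z\cdot x+w\cdot t)}$, with $b\in\C[t]^k$. Its {\it degree} is that of $b$, and its {\it amplitude} is $(b_1(0),\ldots,b_r(0))\in\C^r$.

\begin{definition} The attributes satisfy the propagation condition if there is a $C>0$ such that the following holds for every $\xi\in\R^m$. If $F:B(\xi,C)\to\C^r$ is holomorphic, and $F(z)\cdot u=0$ whenever $u$ is the amplitude of a mode of frequency $(z,w)$ with $z\in B(\xi,C)$ and $|\im w|<C$, then $F=0$.
\end{definition}

The condition is empty when $r=0$, so we assume that $r\geqslant1$. We now put it in a finite form.

Let $K$ be an algebraic closure of $\C(z)$. Let $Q_1\cap\cdots\cap Q_s$ be an irredundant primary decomposition of the submodule of $K[w]^k$ generated by $P$. Let $p_j$ be the prime of $Q_j$, and $W_j\subset K^d$ its variety. We identify $F\in K^r$ with $(F,0)\in K^k$. A subset $J\subset\{1,\ldots,s\}$ is {\it spanning} if
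\[
K^r\cap\bigcap_{j\in J}Q_j=0 .
\]
For each $J$ which is not spanning, fix a nonzero vector $F_J$ in this intersection.

Primary submodules are described by Noetherian operators \cite[Section 7.7]{h3}; the result applies to $K$, which is isomorphic to $\C$ as a field. Thus there is a finite set $\mathcal{N}_j\subset K[w,t]^k$ such that $q\in K[w]^k$ lies in $Q_j$ if and only if
\begin{equation}\label{noeth}
\big(q(w+D_t)\cdot b\big)\big|_{t=0}\in p_j\quad\text{for all }b\in\mathcal{N}_j .
\end{equation}
Let $e_0$ bound the degrees of all these $b$. Let $E_j\subset K^r$ be the set of vectors formed by the first $r$ entries of $b(w,0)$, for $b\in\mathcal{N}_j$ and $w\in W_j$. By (\ref{noeth}), a vector $F\in K^r$ lies in $Q_j$ exactly when it is orthogonal to $E_j$. Hence $J$ is spanning exactly when $\bigcup_{j\in J}E_j$ spans $K^r$. In that case we fix a basis $u_{J,1},\ldots,u_{J,r}$ from this union.

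The elements of $K$ are algebraic functions of $z$, and we now evaluate them. Given finitely many, there are a nonzero $h\in A_V$ and an irreducible finite unramified covering $Y$ of $U=\{h\neq0\}\subset\C^m$ whose coordinate ring $S\subset K$ contains them. We include the coefficients of the above data and of generators of the $p_j$. Evaluating these generators at $y\in Y$ defines a variety $W_j(y)\subset\C^d$.

\begin{lemma} The covering can be chosen so that the following hold for every $y\in Y$, with image $z\in U$.

\noindent (i) If $J$ is spanning, then the $u_{J,l}(y)$ are a basis of $\C^r$. For each $l$ there is a $j\in J$, independent of $y$, with this property: for every nonempty subset $O\subset W_j(y)$ open in the Euclidean topology, $u_{J,l}(y)$ is a sum of $r$ amplitudes of modes of degree at most $e_0$ with frequencies in $\{z\}\times O$.

\noindent (ii) If $J$ is not spanning, then $F_J(y)\neq0$. If also $w\notin W_j(y)$ for all $j\notin J$, then there is an $a\in S[w]$ with $a(y,w)\neq0$ and $aF_J\in S[w]P$.
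\end{lemma}
\pf Finitely many polynomial identities over $K$ hold over $S$ after enlarging it, and finitely many nonzero elements can be inverted. Once this is done, we shrink $U$ so that every $W_j(y)$ is irreducible. This is possible because $W_j$ is irreducible over the algebraically closed field $K$ \cite[9.7.7]{ega}.

Let $q$ be a generator of $P$. Applying (\ref{noeth}) to all $w^\alpha q$ shows, by induction on $\alpha$, that every coefficient in $t$ of $q(w+D_t)\cdot b$ lies in $p_j$. These identities imply that $b(y,w,t)e^{i(z\cdot x+w\cdot t)}$ is a mode for all $b\in\mathcal{N}_j$ and $w\in W_j(y)$. If $u_{J,l}\in E_j$, then $u_{J,l}(y)$ is the amplitude of one of these modes. Their amplitudes are polynomial in $w$, and $O$ is Zariski dense in $W_j(y)$, so those with $w\in O$ have the same span. Inverting the determinant of the $u_{J,l}$ completes (i).

For (ii), invert a nonzero entry of $F_J$. For large $e$, the ideal $\prod_{j\notin J}p_j^e$ multiplies $F_J$ into every $Q_j$, and hence into $K[w]P$. We may assume that this holds over $S$ for products of generators. For each $j\notin J$ choose a generator of $p_j$ which does not vanish at $(y,w)$, and let $a$ be the product of their $e$-th powers. \eop

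A {\it branch} over a ball $B\subset U$ is a holomorphic section $y:B\to Y$. For a ball $B=B(\xi,\rho)\subset U$ with real centre, and a branch $y$ over it, put
\[
J(B,y)=\{\,j~|~\text{there are }z\in B\text{ and }w\in W_j(y(z))\text{ with }|\im w|<\rho\,\}.
\]

\begin{definition} The attributes satisfy the spanning condition if there is a $C>0$ such that $J(B,y)$ is spanning for every ball $B\subset U$ with real centre and radius $C$, and every branch $y$ over it.
\end{definition}

The branches over $B$ are the connected components of its inverse image in $Y$. By Remark 2.2, the set of $(\xi,\rho)$ for which every $J(B(\xi,\rho),y)$ is spanning is therefore semialgebraic.

For a polynomial vector $b(X)$, and a germ $G$ of a holomorphic map into $\C^k$ at $\zeta\in\C^n$, put
\[
\langle b,G\rangle_\zeta=\big(b(-i\partial_\zeta)\cdot G\big)(\zeta).
\]

\begin{lemma} Let $B=B(\xi,\rho)$, suppose that $J=J(B,y)$ is not spanning, and let $F=F_J\circ y$. Let $\zeta=(z,w)$, with $z\in B$ and $|\im w|<\rho$. Then the germ of $F$ at $\zeta$ is a combination of elements of $P$ with holomorphic coefficients. Hence $\langle b,\chi F\rangle_\zeta=0$ for every trajectory $b(X)e^{i\zeta\cdot X}$ and every holomorphic germ $\chi$.

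In particular, the propagation condition implies the spanning condition.
\end{lemma}
\pf By the definition of $J$, the point $w$ lies in no $W_j(y(z))$ with $j\notin J$. The first statement follows from Lemma 3.1 (ii), on dividing by $a$. For a polynomial vector $q$, the number $\langle b,q\rangle_\zeta$ is the value of $q(D)\cdot(be^{i\zeta\cdot X})$ at $X=0$, so it vanishes for $q\in P$. As the pairing depends only on a finite jet, it also vanishes on holomorphic combinations of elements of $P$.

For a mode with amplitude $u$, we have $\langle b,F\rangle_\zeta=F(z)\cdot u$. Thus $F$ violates Definition 3.1 for $C=\rho$. \eop

\noindent {\bf Example 3.1.} Let $V$ be a hyperplane, and consider one equation $p(D)f=0$, $p\neq0$, with attributes $f,D_tf,\ldots,D_t^{r-1}f$. The $W_j$ are the roots $w_j$ of $p$ in $K$; let $m_j$ be their multiplicities. A vector $F$ lies in $Q_j$ when $(w-w_j)^{m_j}$ divides $\sum_lF_lw^{l-1}$, so $J$ is spanning when $\sum_{j\in J}m_j\geqslant r$. The spanning condition says that on every ball in $U$ with real centre and radius $C$, at least $r$ roots, counted with multiplicity, take a value with imaginary part less than $C$ in modulus. When $r$ is the degree of $p$ in $w$, this is a two-sided form of H\"ormander's condition.

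The roots need not take such values at the same point. For $p=(w-(z+i)^2)(w+(z-i)^2)$, one root is real on $\im z=-1$ and the other on $\im z=1$. The condition holds with $r=2$, although for any $C$, and $|\re z|$ large, at most one root satisfies $|\im w|<C$. This is why Definition 3.1 uses holomorphic relations on a ball.

\section{obstructions to prescribing data}

When the spanning condition fails, the map $F$ of Lemma 3.2 behaves like an additional law on a large ball of frequencies. We convert it into a test function which almost annihilates all solutions. The cut-off by high powers of one Fourier transform is a device of Ehrenpreis.

\begin{proposition} Suppose that the spanning condition fails. Then the set of $g\in\F_V^r$ which agree, near some point of $V$, with $\tr f$ for a smooth solution $f$ defined near that point, is meagre.
\end{proposition}
\pf For every $\rho>0$ there is a ball $B(\xi,\rho)$ to which Lemma 3.2 applies, and we choose $\xi$ as a semialgebraic function of $\rho$. Scale the map $F$ of that lemma so that $|F(\xi)|=1$. The maximum of $|F_J(y(z))|/|F_J(y(\xi))|$ over $|z-\xi|\leqslant\rho/2$, all branches $y$, and all $J$ which are not spanning, is also semialgebraic in $\rho$. Hence there is an $N$ such that, for large $\rho$,
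\[
|\xi|\leqslant\rho^N,\qquad |F(z)|\leqslant\rho^N\ \text{ for }|z-\xi|\leqslant\rho/2 .
\]

By dilating a nonnegative test function of integral 1, we obtain a test function $\psi$, supported in some ball $|x|\leqslant a$, with
\[
\hat\psi(0)=1,\qquad |\hat\psi(\sigma)|\leqslant e^{a|\im\sigma|}\min\big(1,(16|\sigma|)^{-1}\big).
\]
Fix $\varepsilon>0$, and put $\nu=\lfloor\varepsilon\rho/a\rfloor$ and $\sigma=(z-\xi)/\rho$. Let $\chi(z)=\hat\psi(\sigma)^\nu$, let $q$ be the Taylor polynomial of $F$ at $\xi$ of degree $\nu-1$, and let $G=\chi q$. Then $G=\hat v_\rho$ for a vector $v_\rho$ of test functions supported in $|x|\leqslant\varepsilon$, and $G(\xi)=F(\xi)$.

The homogeneous term of degree $l$ in the Taylor series of $F$ is bounded by $\rho^N(2|\sigma|)^l$. Thus $|q|\leqslant\nu\rho^N\max(1,2|\sigma|)^\nu$, and
\begin{align}
|G(z)|&\leqslant\nu\rho^Ne^{\varepsilon|\im z|}&&\text{for all }z,\label{g1}\\
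|G(z)|&\leqslant2^{-\nu}\nu\rho^Ne^{\varepsilon|\im z|}&&\text{for }|\sigma|\geqslant1/8,\label{g2}\\
|G(z)-\chi(z)F(z)|&\leqslant2^{1-\nu}\rho^Ne^{\varepsilon|\im z|}&&\text{for }|\sigma|\leqslant1/4.\label{g3}
\end{align}
We claim that there are $c,\gamma,N_0>0$, independent of $\rho$, such that for large $\rho$ and all $\zeta\in Z_\alpha$,
\begin{equation}\label{small}
|\langle b_\alpha(\zeta,\cdot),G\rangle_\zeta|\leqslant c\,e^{-\gamma\rho}(1+|\zeta|)^{N_0}e^{2\varepsilon|\im\zeta|}.
\end{equation}
By Cauchy's inequalities, the pairing of $b_\alpha(\zeta,\cdot)$ with a function of $z$ alone is at most $c(1+|\zeta|)^{N_0}$ times the supremum of that function on $B(z,1)$. If $|\im w|\geqslant\rho$, we use (\ref{g1}) together with $1\leqslant e^{-\varepsilon\rho}e^{\varepsilon|\im w|}$. If $|\sigma|\geqslant3/16$, we use (\ref{g2}). In the remaining case, Lemma 3.2 allows us to replace $G$ by $G-\chi F$, and we use (\ref{g3}). This proves (\ref{small}).

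Let $f$ be a solution on $|X|<3\varepsilon$. By Remark 2.1 and (\ref{small}),
\[
v_\rho(\tr f)=\sum_\alpha\int_{Z_\alpha}\langle b_\alpha(\zeta,\cdot),G\rangle_\zeta\,d\mu_\alpha=O(e^{-\gamma\rho}).
\]
On the other hand, $v_\rho$ takes the value 1 on $\overline{F(\xi)}e^{i\xi\cdot x}$, whose seminorms in $\F_V^r$ grow polynomially in $\rho$. So the functionals $e^{\gamma\rho}v_\rho$, for large integers $\rho$, are not equicontinuous. By the Banach-Steinhaus theorem, the set of $g$ on which they are bounded is meagre. It contains every $g$ which agrees on $|x|<3\varepsilon$ with such a $\tr f$. The proposition follows on taking the union over rational $\varepsilon$ and rational translations of $V$. \eop

\section{prescribing data on bounded sets}

We use the two constants theorem in the following form \cite[Section 4.5]{kl}. Let $B\subset\C^m$ be a ball, let $B_1\subset B$ be a ball of $\C^m$ or of $\R^m$, and let $B_2$ be relatively compact in $B$. There is a $\theta\in(0,1)$ such that every bounded holomorphic map $H$ on $B$ satisfies
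\begin{equation}\label{two}
\sup_{B_2}|H|\leqslant\big(\sup_{B_1}|H|\big)^\theta\big(\sup_B|H|\big)^{1-\theta}.
\end{equation}
One $\theta$ serves for all complex balls $B_1\subset B$ of a given radius, as each of them contains one of finitely many smaller balls.

We wish to replace $B_1$ by a set of frequencies of slowly growing modes. The spanning condition says only that such a set meets many balls of radius $C$. The next two lemmas show that for a semialgebraic set this is enough. Let $\Gamma_\rho=\Z^m\cap B(0,\rho)$.

\begin{lemma} Given $e$ and $\kappa>0$, there are $\delta,\rho_0>0$ with the following property. If $\rho\geqslant\rho_0$ and $g\neq0$ is a polynomial of degree at most $e$, then the fraction of the points $\gamma\in\Gamma_\rho$ for which $g$ has a zero in $B(\gamma,\delta\rho)$ is less than $\kappa$.
\end{lemma}
\pf Otherwise there are $\rho_\nu\to\infty$, $\delta_\nu\to0$ and $g_\nu$ for which the fraction is at least $\kappa$. After normalising and passing to a subsequence, the polynomials $g_\nu(\rho_\nu\sigma)$ converge to a polynomial $g\neq0$. For any $\eta>0$ and large $\nu$, the points $\gamma/\rho_\nu$ in question lie in the compact set $\{\sigma\in\R^m~|~|\sigma|\leqslant1,\ |g(\sigma)|\leqslant\eta\}$. This set therefore has at least the fraction $\kappa$ of the volume of the unit ball. Letting $\eta\to0$, we find that $g$ vanishes on a set of positive volume, which is impossible. \eop

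\begin{lemma} Given $e$ and $\kappa,C>0$, there are $\rho>C$ and $\theta\in(0,1)$ with the following property. Let $G\subset\{z\in\C^m~|~|\im z|<C\}$ be semialgebraic of complexity at most $e$, and suppose that $G$ meets $B(\gamma,C)$ for at least the fraction $\kappa$ of the points $\gamma\in\Gamma_\rho$. If $H$ is holomorphic on $B(0,4\rho)$, with $|H|\leqslant L$ there and $|H|\leqslant\epsilon$ on $G\cap B(0,4\rho)$, then $|H|\leqslant\epsilon^\theta L^{1-\theta}$ on $B(0,\rho)$.
\end{lemma}
\pf Let $G'=\re G\subset\R^m$. Choose a semialgebraic map $\varphi:G'\to\R^m$, of bounded complexity, with $\xi+i\varphi(\xi)\in G$. Each coordinate $\varphi_l$ satisfies an equation $q_l(\xi,\varphi_l(\xi))=0$, where $q_l(\xi,\lambda)$ is a nonzero squarefree polynomial of bounded degree. As $|\varphi_l|<C$, we may remove any factors $\lambda\pm C$ from $q_l$.

Take a nonzero polynomial of bounded degree which vanishes on the boundary of $G'$ and at the discontinuities of $\varphi$. Multiply it by the leading coefficients and discriminants of the $q_l$ with respect to $\lambda$, and by the $q_l(\xi,\pm C)$. (A discriminant is taken to be 1 in degree 0.) The result is a polynomial $g\neq0$, whose degree is bounded in terms of $e$ and $m$.

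By Lemma 5.1, for large $\rho$ there is a $\gamma\in\Gamma_\rho$ such that $G$ meets $B(\gamma,C)$ and $g$ has no zero in $B'=B(\gamma,\delta\rho)$. We may assume that $\delta\rho>C$. Then $B'\cap\R^m$ meets $G'$ but not its boundary, so it lies in $G'$, and $\varphi$ is continuous on it. The roots of $q_l$ are distinct and holomorphic on $B'$, and $\varphi_l$ coincides with one of them. Thus $\varphi_l$ extends holomorphically to $B'$, and it omits the values $\pm C$ there.

Schottky's theorem, applied on the complex lines through $\gamma$, gives $|\varphi|\leqslant C_1$ on $B(\gamma,\delta\rho/2)$, where $C_1$ depends only on $C$ and $m$. By Cauchy's inequalities we can now fix $\rho$, independently of $G$, so large that $\rho>C_1+1$ and $\|d\varphi\|\leqslant1/2$ on $B(\gamma,1)$. Then $\Phi(z)=z+i\varphi(z)$ maps $B(\gamma,1)$ into $B(0,2\rho)$, and it maps the real points of this ball into $G$. By the contraction principle, $\Phi(B(\gamma,1/2))$ contains a ball of radius $1/4$.

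Apply (\ref{two}) to $H\circ\Phi$ on $B(\gamma,1)$, with $B_1$ its real part. This gives $|H|\leqslant\epsilon^{\theta'}L^{1-\theta'}$ on a ball of radius $1/4$, where $\theta'$ depends only on $m$. A second application of (\ref{two}), on $B(0,4\rho)$, completes the proof. \eop

Assume that the spanning condition holds with the constant $C$. We call a mode $b(t)e^{i(z\cdot x+w\cdot t)}$ {\it $T$-bounded} if $|\im w|<C$ and $|w|\leqslant T$, and if $b$ has degree at most $e_0$ and coefficients of modulus at most $T$.

\begin{proposition} Under the spanning condition, there are $R>1$, $N$ and $\theta\in(0,1)$ with the following property. Let $\xi\in\R^m$ and $T=(2+|\xi|)^N$. Let $F:B(\xi,R)\to\C^r$ be holomorphic with $|F|\leqslant L$. Suppose that $|F(z)\cdot u|\leqslant\epsilon$ whenever $u$ is the amplitude of a $T$-bounded mode of frequency $(z,w)$ with $z\in B(\xi,R)$. Then
\[
|F|\leqslant r^2T^2\epsilon^\theta L^{1-\theta}\quad\text{on }B(\xi,1).
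\]
\end{proposition}
\pf Consider a ball $B^*=B(\xi_0,5\rho)\subset U$ with real centre, a branch $y$ over it, and a spanning set $J$. Write $u_l(z)=u_{J,l}(y(z))$. Let $G_l^T$ be the set of $z\in B^*$ with $|\im z|<C$ for which $u_l(z)$ is a sum of $r$ amplitudes of $T$-bounded modes with frequencies in $\{z\}\times\C^d$. These sets form a semialgebraic family, so their complexity has a bound $e$ independent of $\xi_0,\rho,y$ and $T$. Let $\rho$ and $\theta_1$ be given by Lemma 5.2 for this $e$, for $C$, and for $\kappa=2^{-s}$.

Call $(\xi_0,T)$ {\it suitable} if $B^*\subset U$, and if $y$ and $J$ can be chosen so that

(a) each $G_l^T$ meets $B(\xi_0+\gamma,C)$ for at least the fraction $2^{-s}$ of the $\gamma\in\Gamma_\rho$, and

(b) the matrix with rows $u_1,\ldots,u_r$, and its inverse, have norm at most $T$ on $B(\xi_0,4\rho)$.

\noindent As $\rho$ is now fixed, this is a semialgebraic condition on $(\xi_0,T)$. It persists when $T$ increases.

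If $B^*\subset U$, then $(\xi_0,T)$ is suitable for some $T$. Indeed, fix a branch $y$. The sets $J(B(\xi_0+\gamma,C),y)$ are all spanning, and one of them, say $J$, occurs for at least the fraction $2^{-s}$ of the $\gamma$. By Lemma 3.1 (i), each of the corresponding balls contains a point of $G_l^T$ for large $T$. There are finitely many such balls, so (a) holds for large $T$. Condition (b) holds for large $T$ by compactness.

By Lemma 5.1, applied to the translates of $h$, there is an $R_0$ such that every real $\xi$ is within distance $R_0$ of a real $\xi_0$ with $B(\xi_0,5\rho)\subset U$. Given $\lambda$, finitely many such $\xi_0$ suffice to come within $R_0+1$ of every real $\xi$ with $|\xi|\leqslant\lambda$. Hence there is a $T$ such that each of these $\xi$ is within $R_0+1$ of some $\xi_0$ with $(\xi_0,T)$ suitable. The infimum of such $T$ is a semialgebraic function of $\lambda$. It follows that there is an $N$ such that every real $\xi$ is within $R_0+1$ of some $\xi_0$ for which $(\xi_0,(2+|\xi|)^N)$ is suitable.

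Put $R=R_0+1+5\rho$, and let $F$ be as in the statement. The function $F\cdot u_l$ is bounded by $r\epsilon$ on $G_l^T$, and by $TL$ on $B(\xi_0,4\rho)$. By Lemma 5.2, translated to $\xi_0$, it is bounded by $rT\epsilon^{\theta_1}L^{1-\theta_1}$ on $B(\xi_0,\rho)$. By (b), $|F|\leqslant r^2T^2\epsilon^{\theta_1}L^{1-\theta_1}$ on this ball. The proposition now follows from (\ref{two}), applied on $B(\xi,R)$. \eop

Let $\|f\|_{a,l}$ be the supremum on $|X|\leqslant a$ of the derivatives of $f$ of order at most $l$. We consider vectors $v$ of compactly supported distributions on $V$ which satisfy
\begin{equation}\label{dual}
|v(\tr f)|\leqslant\|f\|_{a,l}\quad\text{for all }f\in\B .
\end{equation}
The passage from local to global estimates in the next proof is familiar from theorems of Logvinenko-Sereda type; see \cite{ko}.

\begin{proposition} Assume the spanning condition, and fix $a$, $a'$ and $l$. The $v$ which satisfy (\ref{dual}) and are supported in $|x|\leqslant a'$ form an equicontinuous family of functionals on $\F_V^r$.
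\end{proposition}
\pf It suffices to prove that $|\hat v(\xi)|\leqslant c(2+|\xi|)^{N'}$ on $\R^m$, with $c$ and $N'$ independent of $v$. As $\B$ is translation invariant, the regularisations of $v$ satisfy the same hypotheses with $a+1$ and $a'+1$. We may thus assume that $v$ is smooth. Then, for any $N'\geqslant0$,
\[
\Lambda=\sup_{\xi\in\R^m}|\hat v(\xi)|(2+|\xi|)^{-N'}
\]
is finite. Let $\chi$ be a fixed test function equal to 1 on the ball which supports $v$. From $\hat v=(2\pi)^{-m}\hat v*\hat\chi$ we get $|\hat v|\leqslant c\Lambda(2+|\xi|)^{N'}$ on $B(\xi,R)$.

Apply (\ref{dual}) to the $T$-bounded modes of Proposition 5.1. Their frequencies have bounded imaginary parts, so $|\hat v(z)\cdot u|\leqslant c(2+|\xi|)^{N_1}$, where $N_1$ does not depend on $v$ or $N'$. That proposition gives
\[
|\hat v(\xi)|\leqslant c\,(2+|\xi|)^{2N+\theta N_1+(1-\theta)N'}\Lambda^{1-\theta}.
\]
With $N'=N_1+2N/\theta$, this says that $\Lambda\leqslant c\Lambda^{1-\theta}$. Hence $\Lambda\leqslant c^{1/\theta}$. \eop

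We can now state the principal result of this section.

\begin{theorem} For every distributed system, every subspace $V$, and any attributes $f_1,\ldots,f_r$, the following are equivalent.

\noindent (i) The propagation condition holds.

\noindent (ii) The spanning condition holds.

\noindent (iii) The attributes are locally free on $V$.

\noindent (iv) The set of $g\in\F_V^r$ which agree near some point of $V$ with $\tr f$, for a local smooth solution $f$, is not meagre.
\end{theorem}
\pf By Lemma 3.2, (i) implies (ii). Proposition 5.1 with $\epsilon=0$ shows that (ii) implies (i), with any constant larger than $R$ and $C$. By Baire's theorem (iii) implies (iv), and by Proposition 4.1 (iv) implies (ii).

Assume (ii). A continuous linear map of Fr\'echet spaces is surjective if and only if the inverse image of every equicontinuous set under its transpose is equicontinuous \cite[26.1]{mv}. Apply this to the map from $\B$ to the quotient of $\F_V^r$ by the functions which vanish on $|x|\leqslant a'$. The functionals on this quotient are distributions supported in that ball, so Proposition 5.2 shows that the map is surjective. This is (iii). \eop

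By Lemma 2.1, we also have the following.

\begin{corollary} For every system and every subspace, the inputs of $\B^c$ satisfy the propagation condition if and only if each element of the controllable part $\B^c_0$ agrees, on each bounded set, with the restriction of a trajectory.
\end{corollary}

\section{when the restriction is a system}

To prescribe data on all of $V$, we must show that (\ref{dual}) bounds the support of $v$.

An associated variety $Z$ is {\it dominant} if its image under $(z,w)\mapsto z$ is Zariski dense in $\C^m$. Let $Z_\infty$ be its cone at infinity, the set of common zeros of the top degree forms of the polynomials vanishing on $Z$.

\begin{definition} The subspace $V$ is admissible if every dominant associated variety $Z$ either is a hypersurface, or satisfies $\dim(Z_\infty\cap\{z=0\})=\dim Z-m$.
\end{definition}

The variety $Z=\C^n$ satisfies the second alternative. Hence every subspace is admissible when $P$ is free, by Lemma 2.2. For any $P$, every hyperplane is admissible, as a dominant variety then has dimension at least $n-1$. For any $P$ and $m$, so is every $V$ in a nonempty Zariski open subset of the Grassmannian, because a general subspace of codimension $m$ meets each $Z_\infty$ properly.

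\begin{proposition} Suppose that $V$ is admissible and that $\{1,\ldots,s\}$ is spanning. For every $a$ there is an $a'$ such that every $v$ satisfying (\ref{dual}) is supported in $|x|\leqslant a'$.
\end{proposition}
\pf We first choose $r$ convenient families of modes. Each $W_j$ is an irreducible component of the variety over $K$ defined by the ideal of a dominant associated variety $Z$, and it has dimension $d'=\dim Z-m$. We define a linear map $\ell:\C^d\to\C^{d'}$, depending on $j$.

If $Z$ satisfies the second alternative of Definition 6.1, choose $\ell$ so that its kernel meets $Z_\infty\cap\{z=0\}$ only at 0. Then the map $(z,\ell w)$ is finite on $Z$, and $|w|\leqslant c(1+|z|+|\ell w|)$ there. Otherwise $Z=\{p=0\}$, where $p$ involves $w$. Choose a real vector $\omega$ at which the part of $p$ of top degree in $w$ is a nonzero polynomial in $z$, and let $\ell$ have kernel $\C\omega$.

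In both cases $\ell:W_j\to K^{d'}$ is finite and surjective. As $\C^{d'}$ is Zariski dense in $K^{d'}$, the points $w\in W_j$ with $\ell w\in\C^{d'}$ are Zariski dense in $W_j$. So the elements of the $E_j$ which come from such points span $K^r$, and we choose a basis $u_1,\ldots,u_r$ among them. After enlarging $Y$ and $h$, we obtain $r$ modes which depend regularly on $y\in Y$, with frequencies $(z,w_\nu)$ and independent amplitudes $u_\nu$. For each $\nu$, either $|w_\nu|\leqslant c(1+|z|)$, or $w_\nu$ is a constant plus $\tau\omega$, with $\omega$ real and $\tau$ a regular function on $Y$.

Let $\eta$ be a coordinate vector of $\R^m$ or its negative, and let $\xi\in U\cap\R^m$. The line $z=\xi+\lambda\eta$ leaves $U$ at only finitely many points. For large $\lambda_0$ it therefore lifts to $Y$ over the region $\Delta=\{|\lambda|\geqslant\lambda_0,\ \im\lambda\geqslant0\}$, and regular functions on $Y$ become convergent Puiseux series in $1/\lambda$.

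For each $\nu$ there is a curve in $\Delta$, tending to infinity with a limiting argument in $(0,\pi)$, on which $|\im w_\nu|=O(|\lambda|)$. If $w_\nu=O(|\lambda|)$, we take the imaginary axis. Otherwise $\tau=c_0\lambda^\mu(1+o(1))$ with $\mu>1$, and there is a $\vartheta\in(0,\pi)$ for which $c_0e^{i\mu\vartheta}$ is real. The function $(\tau/c_0)^{1/\mu}=\lambda(1+o(1))$ is a conformal coordinate near infinity in a sector about this direction. We take the curve on which its argument is $\vartheta$; there $\tau$ is real.

Put $H_\nu(\lambda)=\hat v(\xi+\lambda\eta)\cdot u_\nu$. Applying (\ref{dual}) to the $\nu$-th mode gives
\begin{equation}\label{type}
|H_\nu(\lambda)|\leqslant c|\lambda|^Ne^{\beta\,\im\lambda}
\end{equation}
on the curve. Here $\beta=\beta(\xi)\geqslant0$ can be chosen independently of $\nu$ and of $v$. On the real half lines $H_\nu$ grows polynomially, so (\ref{type}) holds there too, with $c$ and $N$ now depending on $v$. Far from the origin, the curve divides $\Delta$ into two regions, each contained in a sector of opening less than $\pi$. The function $H_\nu(\lambda)\lambda^{-N}e^{i\beta\lambda}$ is of exponential type, and is bounded on their boundaries. By the Phragm\'en-Lindel\"of theorem, (\ref{type}) holds throughout $\Delta$.

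The inverse of the matrix of the $u_\nu$ grows polynomially on $\Delta$. Hence
\[
|\hat v(\xi+\lambda\eta)|\leqslant c(1+|\lambda|)^{N'}e^{\beta\,\im\lambda}\quad\text{for }\im\lambda\geqslant0 .
\]
By the Paley-Wiener-Schwartz theorem, the image of $e^{i\xi\cdot x}v$ under $x\mapsto\eta\cdot x$ is supported in $[-\beta(\xi),\infty)$.

By Baire's theorem there is a $\beta_0$, independent of $v$, such that the set of $\xi$ with $\beta(\xi)\leqslant\beta_0$ is dense in some nonempty open subset of $\R^m$. Let $\psi$ be a test function supported in $(-\infty,-\beta_0)$. The Fourier transform of $\psi(\eta\cdot x)v$ is entire and vanishes on this set, so it is 0. Thus $v$ is supported in $\eta\cdot x\geqslant-\beta_0$. The $2m$ choices of $\eta$ prove the proposition. \eop

\begin{theorem} Let $V$ be admissible; for instance, let $P$ be free, or let $V$ be a hyperplane or in general position. Then the attributes $f_1,\ldots,f_r$ are free on $V$ if and only if they satisfy the propagation condition.
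\end{theorem}
\pf Necessity follows from Theorem 5.1. Conversely, the propagation condition implies the spanning condition. By Lemma 5.1, $U$ contains balls with real centre of every radius, so $\{1,\ldots,s\}$ is spanning. By Propositions 6.1 and 5.2, the $v$ which satisfy (\ref{dual}) form an equicontinuous family. The criterion \cite[26.1]{mv} now shows that ${\sf tr}:\B\to\F_V^r$ is surjective. \eop

We come to the main result.

\begin{theorem} Suppose either that $P$ is free and $V$ is any subspace, or that $V$ is admissible and $\B^c$ is controllable. Then the restriction $\B|_V$ is a system if and only if the inputs of $\B^c$ satisfy the propagation condition. In that case $\B|_V=\B^c$.
\end{theorem}
\pf Under either hypothesis $V$ is admissible and $\B^c=\B|_V+\B^c_0$; in the first case this is Lemma 2.2. By Proposition 2.1, the restriction is therefore a system exactly when it contains $\B^c_0$. By Lemma 2.1 this means that the inputs are free, and Theorem 6.1 applies. \eop

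In particular, the answer does not depend on the choice of inputs. When $P$ is not free, neither of the two hypotheses in the second case can be omitted.\medskip

\noindent {\bf Example 6.1.} Let $V$ be the $x$-axis in $\R^3$, and let $P=(w_1-z^2,\ w_2-z^3)$. Then $P^c=0$, so $\B^c$ is controllable. Every real $z$ lifts to a real frequency, so $f$ is locally free on $V$. But $V$ is not admissible, and $f$ is not free. Indeed, for $z=\xi+i\eta$ we have
\[
|\im w|=|\eta|\sqrt{4\xi^2+(3\xi^2-\eta^2)^2}
\]
on the characteristic variety, and the square root tends to infinity with $|z|$. Hence for each positive integer $j$, the function $j|\eta|-|\im w|$ is bounded above there. By Remark 2.1 there are constants $c_j$, independent of $f$, such that $f(j,0,0)=O(c_j)$ for every trajectory. A smooth function with $g(j)=jc_j$ is thus not a restriction.\medskip

\noindent {\bf Example 6.2.} Let $V$ be the plane $t=0$ in $\R^3$, and let $P=(z_2,\ z_1^2+w^2)$. Then $V$ is admissible, and $\B^c$ consists of all smooth functions of $x_1$. It has no inputs, so the propagation condition is empty. The restrictions of trajectories are real analytic, and so do not form a system.

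\section{the degree of autonomy}

For a single attribute, the propagation condition is a property of a variety. For $Z\subset\C^n$, let
\[
Z_C=\{\re\zeta~|~\zeta\in Z,\ |\im\zeta|<C\}\subset\R^n .
\]
Let $\pi_V:\R^n\to\R^m$ be the restriction of real frequencies to $V$. We say that $Z$ {\it covers} $V$ if, for some $C$, the set $\pi_V(Z_C)$ meets every ball of radius $C$ in $\R^m$. We now also allow $V=0$ and $V=\R^n$.

\begin{proposition} Let $Z$ be the variety of the ideal $I\subset A$ of operators which annihilate the attribute $f_1$ of every trajectory. Then $f_1$ is locally free on $V$ if and only if $Z$ covers $V$.
\end{proposition}
\pf As $\F$ is an injective cogenerator, the attributes $f_1$ of trajectories are exactly the elements of $\ker_\F(I)$. So we may assume that $k=r=1$ and $P=I$. For $V=0$, both conditions say that $Z$ is nonempty. For $V=\R^n$, both say that $I=0$, by Lemma 5.1.

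Let $0<m<n$. Up to a change of constant, $Z$ covers $V$ when for every real $\xi$ there is a point $(z,w)\in Z$ with $z\in B(\xi,C)$ and $|\im w|<C$. The frequency of a nonzero mode lies in $Z$. So if there is no such point for some $\xi$, then $F=1$ violates Definition 3.1 for that $C$. Conversely, if the spanning condition fails, then for every $\rho$ Lemma 3.2 provides a ball $B(\xi,\rho)$ and a function without zeros on it. This function lies in the ideal generated by $I$ at every $(z,w)$ with $z$ in the ball and $|\im w|<\rho$, so none of these points is in $Z$. The proposition now follows from Theorem 5.1. \eop

\begin{corollary} Let $p\in A\setminus A_V$. The restrictions to $V$ of the smooth solutions of $p(D)f=0$ form a system if and only if the hypersurface $p=0$ covers $V$. Every smooth function on $V$ is then such a restriction.
\end{corollary}
\pf Here $P=(p)$ is free and $P^c=0$. For $V\neq0$, apply Theorems 5.1 and 6.2 and the above proposition. The case $V=0$ is clear. \eop

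\noindent {\bf Example 7.1.} For the wave equation of the introduction, the symbol has the form $w^2-z_1^2-z_2^2$ on a spacelike plane, $wz_1-z_2^2$ on a characteristic plane, and $w^2+z_1^2-z_2^2$ on a timelike plane. The restriction is a system in the first two cases, but not in the third.

In higher codimension the real zeros do not decide the question, even for homogeneous equations. The symbol $w_1w_2-i(z_1^2+\cdots+z_m^2)$ has no real zero with $z\neq0$. Yet for any real $z$, a large real $w_1$ gives a zero with $w_2$ small. Thus every smooth function on $V$ is the restriction of a solution on $\R^{m+2}$.\medskip

The degree of autonomy of a discrete system is the least co-rank of a sublattice on which the system has a free attribute \cite{wro}, \cite[Section 7]{ps}. This suggests the following definition.

\begin{definition} The degree of autonomy of a nonzero distributed system is the least codimension of a subspace on which some linear combination of its attributes, with constant coefficients, is locally free.
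\end{definition}

When $P$ is free, Theorem 6.1 allows us to omit the word `locally'.

\begin{theorem} Let $Z$ be the characteristic variety of a nonzero distributed system. Its degree of autonomy is $n-m$, where $m$ is the largest integer for which there are a linear surjection $\pi:\R^n\to\R^m$ and a $C>0$ such that $\pi(Z_C)$ meets every ball of radius $C$.
\end{theorem}
\pf The variety of any linear combination of the attributes is contained in $Z$. For each minimal prime $p$ of the support of $M$, the constant combinations of the generators which vanish in $M_p$ form a proper subspace of $\C^k$. Hence the variety of a general combination equals $Z$. By Proposition 7.1, some combination is locally free on $V$ if and only if $Z$ covers $V$. Finally, every linear surjection is of the form $\pi_V$, up to an automorphism of its target. \eop

\begin{corollary} Consider a nonzero distributed system with characteristic variety $Z$.

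\noindent (i) Its degree of autonomy is at least the codimension of $Z$.

\noindent (ii) If the coefficients of its equations are algebraic numbers, then the degree can be computed by an algorithm.

\noindent (iii) If its equations, written in the partial derivatives, have real coefficients, then the degree equals $n$ if and only if the system is hypoelliptic.
\end{corollary}
\pf (i) If $m>\dim Z$, then the image of $Z$ in $\C^m$ lies in a hypersurface, and Lemma 5.1 applies.

(ii) For each $m$, the condition of the theorem is a first order sentence about the real numbers, which the Tarski-Seidenberg algorithm decides.

(iii) The system is hypoelliptic if and only if every $Z_C$ is bounded \cite[Chapter VI]{pa}, and then $m=0$. Otherwise, the projection of some $Z_C$ to some coordinate axis is an unbounded semialgebraic subset of $\R$. It is symmetric about 0, because $Z$ is invariant under $\zeta\mapsto-\bar\zeta$. Its complement is therefore bounded, and $m\geqslant1$. \eop

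\noindent {\bf Example 7.2.} Consider the Laplace equation in the first $j$ of the $n$ variables. The set $Z_C$ contains the subspace $\xi_1=\cdots=\xi_j=0$, and lies within distance $C$ of it. The degree of autonomy is therefore $j$. Thus one differential equation can have any degree from 1 to $n$, although its characteristic variety has codimension 1.

\section{Concluding Remarks}

On a lattice, the restriction of a system is determined by contracting its module of laws. For a distributed system there is a second requirement, that enough of its exponential trajectories propagate away from the subspace. We have shown that for independent equations this is the only further requirement. For arbitrary systems, it accounts exactly for the data which can be prescribed on bounded sets.

When the equations are not independent, we have not decided whether the restriction is a system if the subspace is not admissible, or if the contraction is not controllable. The propagation condition remains necessary in these cases, by Proposition 2.1 and Corollary 5.1, and Examples 6.1 and 6.2 show that it is not sufficient. We do not know whether the missing conditions are semialgebraic.

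\begin{thebibliography}{99}

\bibitem{ahs} R. Ait El Manssour, M. H\"ark\"onen and B. Sturmfels, Linear PDE with constant coefficients, arXiv:2104.10146.

\bibitem{b} J.-E. Bj\"ork, {\it Rings of Differential Operators}, North-Holland, 1979, Chapter 8.

\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy, {\it Real Algebraic Geometry}, Springer, 1998.

\bibitem{bm} C. Boiti and R. Meise, Characterization of algebraic curves that satisfy the Phragm\'en-Lindel\"of principle for global evolution, {\it Results Math.} 45 (2004), 201--229.

\bibitem{bn} C. Boiti and M. Nacinovich, The overdetermined Cauchy problem, {\it Ann. Inst. Fourier} 47 (1997), 155--199.

\bibitem{e} L. Ehrenpreis, {\it Fourier Analysis in Several Complex Variables}, Wiley-Interscience, 1970.

\bibitem{g} L. G\aa rding, Linear hyperbolic partial differential equations with constant coefficients, {\it Acta Math.} 85 (1951), 1--62.

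\bibitem{ega} A. Grothendieck, \'El\'ements de g\'eom\'etrie alg\'ebrique IV, troisi\`eme partie, {\it Publ. Math. IH\'ES} 28 (1966).

\bibitem{h68} L. H\"ormander, On the characteristic Cauchy problem, {\it Ann. of Math.} 88 (1968), 341--370.

\bibitem{h2} L. H\"ormander, {\it The Analysis of Linear Partial Differential Operators II}, Springer, 1983.

\bibitem{h3} L. H\"ormander, {\it An Introduction to Complex Analysis in Several Variables}, third edition, North-Holland, 1990.

\bibitem{j} F. John, Non-admissible data for differential equations with constant coefficients, {\it Comm. Pure Appl. Math.} 10 (1957), 391--398.

\bibitem{kl} M. Klimek, {\it Pluripotential Theory}, Oxford University Press, 1991.

\bibitem{ko} O. Kovrijkine, Some results related to the Logvinenko-Sereda theorem, {\it Proc. Amer. Math. Soc.} 129 (2001), 3037--3047.

\bibitem{mv} R. Meise and D. Vogt, {\it Introduction to Functional Analysis}, Oxford University Press, 1997.

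\bibitem{o} U. Oberst, Multidimensional constant linear systems, {\it Acta Appl. Math.} 20 (1990), 1--175.

\bibitem{ps} D. Pal and S. Shankar, The coarsest lattice that determines a discrete multidimensional system, arXiv:2107.01368.

\bibitem{pa} V. P. Palamodov, {\it Linear Differential Operators with Constant Coefficients}, Springer, 1970.

\bibitem{wro} J. Wood, E. Rogers and D. H. Owens, A formal theory of matrix primeness, {\it Math. Control Signals Systems} 11 (1998), 40--78.

\end{thebibliography}

\end{document}
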